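\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\e}{\epsilon}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Per}{Per}

\title{The exact threshold for spatial uniformity of solutions of reaction-diffusion PDE's in weighted $L^p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
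Aminzare and Sontag showed that solutions of $u_t=F(u,t)+D\Delta u$ on an interval $(0,L)$, with Neumann boundary conditions, become spatially uniform if a weighted $L^1$ matrix measure of $J_F-\kappa D$ is uniformly negative, where $\kappa=\pi^2/L^2$. In this note we find the largest admissible $\kappa$ for every smooth bounded domain, in every dimension, and for diagonally weighted $L^p$ norms with $1\le p<\infty$. We assume that $D$ is diagonal, the Jacobian $J_F$ is bounded, and the state space is a product of intervals. The threshold is positive and is given by a variational formula involving only the scalar heat equation. Every larger constant admits a nonuniform steady state, for a suitable number of species. The threshold equals the second Neumann eigenvalue on balls and spherical shells, and is at least $\pi^2/\mathrm{diam}^2$ on convex domains. For $p=1$ it is bounded below by an isoperimetric ratio in the plane, and it is strictly smaller than the second eigenvalue on some convex domains close to the disc. The characterization also holds for diffusively coupled ODE's on a connected graph.
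\end{abstract}

\section{Introduction}

Whether diffusion erases spatial structure or helps to create it has been a basic question in mathematical biology since Turing \cite{Turing}. For a system
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}=F(u,t)+D\Delta u\quad\text{in }\Omega,\qquad
\frac{\partial u}{\partial \bn}=0\quad\text{on }\partial\Omega,
\end{equation}
one would like a test for the first outcome that uses only the Jacobian $J_F$, the diffusion matrix $D$, and one number describing the domain.

The linear case shows what to expect. If $F(u)=Au$, each Neumann mode evolves under $A-\lambda_iD$, where $0=\lambda_1<\lambda_2\le\cdots$ are the eigenvalues of $-\Delta$. This suggests, for nonlinear $F$, a condition of the form
\begin{equation}\label{test}
\sup_{z,t}M\,[J_F(z,t)-\kappa D]<0,
\end{equation}
with $M$ a matrix measure. The larger $\kappa$ is, the more systems pass the test, and linear examples show that it cannot exceed $\lambda_2$.

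Early criteria compared a Lipschitz constant of $F$ with $\lambda_2\min_id_i$; see \cite{Othmer,CHS}. Arcak \cite{Arcak} proved that \eqref{test} suffices with $\kappa=\lambda_2$ for weighted Euclidean norms, and \cite{CJB} develops this in Hilbert spaces. Some biochemical models, however, pass the test in a weighted $L^1$ norm and in no diagonally weighted $L^2$ norm \cite{AS}. For weighted $L^p$ norms, $\kappa=0$ is admissible on every smooth domain \cite{AS13}, but this excludes oscillations in autonomous kinetics. The main theorem of Aminzare and Sontag \cite{AS} (see also \cite{AS16}) gives $\kappa=\pi^2/L^2$ for weighted $L^1$ norms on an interval. Its proof differentiates the equation to obtain a Dirichlet problem, a step that is special to one dimension, and the general non-Euclidean problem is left open there. For networks of ODE's, non-Euclidean conditions are studied in \cite{AS,JCB}.

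Here we solve the problem for diagonally weighted $L^p$ norms, $1\le p<\infty$, on all smooth bounded domains, when $J_F$ is bounded and the state space is a product of intervals. We define a number $\kappa_p(\Omega)\in(0,\lambda_2]$ through the scalar heat semigroup, and prove that \emph{the test \eqref{test} guarantees spatial uniformity for all such systems if and only if $\kappa\le\kappa_p(\Omega)$} (Theorem~\ref{main}). The sufficiency covers time-dependent kinetics and unequal or vanishing diffusion coefficients. Above the threshold there is already a counterexample that is autonomous, has equal diffusion coefficients, and is stationary. Computing $\kappa_p$ therefore reduces to an elliptic problem, which we solve for balls and shells. We also give explicit bounds for convex domains and, when $p=1$, for planar domains; these hold for arbitrary convex state spaces. Finally, the natural guess $\kappa_1=\lambda_2$ is false, even for strictly convex planar domains.

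The Lyapunov functionals that we use are obtained by wiring the domain to a finite auxiliary network and minimizing over the values at its nodes. The duality between such minimization problems and Lipschitz extension comes from metric geometry; see Makarychev and Makarychev \cite{MM}, and also Ball \cite{Ball}. The alternative between a Lyapunov functional and a recurrent solution is in the spirit of the theory of the joint spectral radius \cite{BW}. Other borrowed devices are credited where they appear.

Section~\ref{prelim} collects the tools, and Section~\ref{motiv} gives two motivating examples. Section~\ref{pdes} contains the main theorem and the results for special domains. Section~\ref{odes} treats graphs, and the Appendix contains the proofs of several lemmas.

\section{Preliminaries}\label{prelim}

Throughout, $\Omega\subset\R^m$ is bounded, open and connected, with $C^\infty$ boundary, and $1\le p<\infty$. We write $|z|_p$ for the $L^p$ norm of a vector and $\|f\|_p$ for that of a function. Lipschitz constants of maps between finite-dimensional spaces refer to $|\cdot|_p$. Constants denoted by $C$ may change from line to line.

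The matrix measure induced by $|\cdot|_p$ is $M_p[A]=\lim_{h\to0^+}(\|I+hA\|-1)/h$. For a positive diagonal $Q=\diag(q_1,\dots,q_n)$ we put $M_{p,Q}[A]=M_p[QAQ^{-1}]$. Recall that $M_p$ is convex and subadditive, that $M_p[A]\le\|A\|$, and that $M_1[A]=\max_j(a_{jj}+\sum_{i\ne j}|a_{ij}|)$. A vector $\xi$ is \emph{norming} for $z$ if its dual norm is at most $1$ and $\xi\cdot z=|z|_p$. In that case
\begin{equation}\label{norming}
\xi\cdot Az\le M_p[A]\,|z|_p .
\end{equation}
On a convex set, $F(z)-F(z')=A(z-z')$ with $A$ an average of Jacobians. Upper bounds on matrix measures of the Jacobians thus pass to $A$.

Let $P_t$ be the Neumann heat semigroup. For $t>0$ it is a compact contraction on $L^p(\Omega)$, with a kernel $k_t$ that is smooth and positive on $\bar\Omega\times\bar\Omega$. For $t\le1$ one has $|\nabla_xk_t(x,y)|\le Ct^{-(m+1)/2}e^{-|x-y|^2/(Ct)}$; see \cite{EI}. Consequently, for all $t>0$,
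\begin{equation}\label{heat}
\|\nabla P_tf\|_p\le C(1+t^{-1/2})\|f\|_p,\qquad \|\nabla P_tf\|_p\le C\|\nabla f\|_p .
\end{equation}
To get the second bound for $t\le 1$, write $\nabla P_tf(x)=\int\nabla_xk_t(x,y)(f(y)-f(x))\,dy$, extend $f$ minus its mean to $\tilde f\in W^{1,p}(\R^m)$, and use $\|\tilde f(\cdot+h)-\tilde f\|_p\le C|h|\,\|\nabla f\|_p$. For $t\ge1$ it follows from the first bound and Poincar\'e's inequality.

\begin{definition}
A \emph{network energy} is a functional on $L^p(\Omega)$ of the form
\[
\cN(f)=\inf_{z\in\R^H}\Big\{\sum_{a\in H}\int_\Omega\rho_a(x)|f(x)-z_a|^p\,dx+\sum_{a,b\in H}w_{ab}|z_a-z_b|^p\Big\},
\]
where $H$ is a finite set, $w_{ab}\ge0$, and $0\le\rho_a\in L^\infty(\Omega)$. It is \emph{normalized} if $\sum_a\rho_a\le1$.
\end{definition}

Network energies form a convex cone, since one can take disjoint unions of networks. Each $\cN^{1/p}$ is a continuous seminorm that vanishes on constants, and $\cN(f)\le\|f\|_p^p$ if $\cN$ is normalized. We also put
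\[
\cW(f)=\int_\Omega|\nabla f|^p\,dx,\qquad \cE_\cN=\cW+\cN ,
\]
where $|\nabla f|$ is the Euclidean length. A functional $\Phi$ of scalar functions is extended to vector functions by $\Phi(u)=\sum_i\Phi(u_i)$. When $\gamma>0$ has been fixed, we write
\[
\widehat\Phi(f)=\int_0^\infty e^{-\gamma s}\Phi(P_sf)\,ds,\qquad
\|f\|_*^p=\int_0^\infty e^{-\gamma s}\|P_sf\|_p^p\,ds\le\gamma^{-1}\|f\|_p^p .
\]
A \emph{box} is a product of closed nondegenerate intervals, bounded or not.

\begin{lemma}\label{mono}
Let $V\subseteq\R^n$ and $u\in L^p(\Omega;V)$. Suppose that $T\colon V\to\R^k$ satisfies
\[
\sum_j\alpha_j'\,|T_j(z)-T_j(z')|^p\le\sum_i\alpha_i\,|z_i-z_i'|^p
\]
with positive weights. Then $\sum_j\alpha'_j\Phi(T_j(u))\le\sum_i\alpha_i\Phi(u_i)$ in the following two cases:
\begin{enumerate}
\item $\Phi$ is a network energy and $V$ is a box;
\item $\Phi=\cW$, and $u$ and $T(u)$ are $C^1$.
\end{enumerate}
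\end{lemma}

\begin{proof}
For each $i$ choose nearly optimal node values $z_a^i$ for $\cN(u_i)$. Projecting them onto the $i$th side of $V$ does not increase the cost, so we may assume $z_a=(z_a^1,\dots,z_a^n)\in V$. Now use $T_j(z_a)$ as node values for $T_j(u)$, and sum over $j$. In the second case, the hypothesis gives $\sum_j\alpha'_j|\partial_\theta T_j(u)|^p\le\sum_i\alpha_i|\partial_\theta u_i|^p$ for each unit vector $\theta$. Average over $\theta$ and integrate.
\end{proof}

The first case has an approximate converse, which is proved in the Appendix.

\begin{lemma}\label{dual}
Let $v\in L^p(\Omega;\R^n)$, $g\in L^p(\Omega;\R^k)$ and $L,\eta>0$. Suppose that $\cN(g)\le L^p\cN(v)+\eta^p$ for every normalized $\cN$. Then there is a bounded, smooth, $L$-Lipschitz map $T\colon\R^n\to\R^k$ with $\|T(v)-g\|_p\le2\eta$.
\end{lemma}

\section{Motivation}\label{motiv}

\subsection*{Goodwin oscillator}

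One of the examples in \cite{Arcak,AS} is
\[
F(z)=\Big(\frac{150}{1+z_3}-0.2z_1,\;\;0.2z_1-0.2z_2,\;\;0.2z_2-\frac{15z_3}{1+z_3}\Big),\qquad z\ge0 .
\]
Following \cite{AS}, take $D=\diag(d,0,0)$ and $Q=\diag(1,12,11)$. Then
\[
M_{1,Q}[J_F-\kappa D]=\max\Big\{2.2-\kappa d,\;-\frac1{60},\;-\frac{15}{11(1+z_3)^2}\Big\}.
\]
So \eqref{test} holds on every bounded box in the orthant when $\kappa d>2.2$. Cells and tissues are not intervals, and we would like to know which $\kappa$ can be used for them. We return to this in Remark~\ref{goodwin}.

\subsection*{A ring of reactions in a convex domain}

On an interval, $\pi^2/L^2=\lambda_2$. The next example shows that $\lambda_2$ is not the right constant in general. In polar coordinates, let
\[
\Omega_\e=\{r<1+\e(\cos3\theta+\sin6\theta)\}.
\]
For small $\e$ this domain is strictly convex.

\begin{proposition}\label{ring}
For every sufficiently small $\e>0$ there are $n$ and a smooth $F\colon\R^n\to\R^n$, with bounded Jacobian and $\sup_zM_1[J_F(z)]<\lambda_2(\Omega_\e)$, such that \eqref{pde} with $D=I$ has a nonconstant steady state on $\Omega_\e$.
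\end{proposition}

We need the following fact, whose proof is in the Appendix.

\begin{lemma}\label{moments}
For small $\e>0$, the eigenspace of $\lambda_2(\Omega_\e)$ has an orthonormal basis $\psi,\psi'$ such that, with $\psi_\alpha=\psi\cos\alpha+\psi'\sin\alpha$, the integrals $\int\psi_\alpha^2\psi_{\alpha+\pi/2}$ and $\int\psi_\alpha^5\psi_{\alpha+\pi/2}$ do not both vanish for any $\alpha$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{ring}]
Let $\Pi$ be the orthogonal projection onto the eigenspace. By Lemma~\ref{moments} there is a linear combination $\chi_\alpha(s)$ of $s,s^2,s^5$, with coefficients continuous in $\alpha$, such that $\Pi\chi_\alpha(\psi_\alpha)=\psi_{\alpha+\pi/2}$. Multiply it by a smooth cutoff that equals $1$ on the ranges of all the $\psi_\alpha$. Then $|\chi_\alpha'|\le C_1$ on $\R$, uniformly in $\alpha$.

Choose $n\ge5$ such that $\tau=2\pi/n$ satisfies $C_1\tan\tau\le1$. For $a\in\mathbb Z/n\mathbb Z$ put
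\[
U_a=\psi_{a\tau},\qquad g_a^\pm(s)=s\cos\tau\pm\chi_{a\tau}(s)\sin\tau .
\]
The $g_a^\pm$ are nondecreasing, and $\Pi g_a^\pm(U_a)=U_{a\pm1}$. Define
\[
G_a(z)=g^+_{a-1}(z_{a-1})+g^-_{a+1}(z_{a+1})-2z_a .
\]
Then $\Pi G(U)=0$. Each column of $J_G$ has diagonal entry $-2$ and nonnegative off-diagonal entries with sum $2\cos\tau$. Hence $M_1[J_G]=2\cos\tau-2<0$.

Since $U_1,U_2$ is a basis of the eigenspace, for each continuous $w$ there is a unique matrix $B(w)$, supported in columns $1$ and $2$, with $B(w)U=\Pi G(U+w)$. Note that $B(0)=0$. Consider
\[
(\Delta+\lambda_2)w+\sigma\big[G(U+w)-B(w)(U+w)\big]=0
\]
for $w\in C^{2,1/2}(\bar\Omega_\e;\R^n)$ with $\partial_\bn w=0$ and $\Pi w=0$. The bracket lies in $C^{0,1/2}\cap\ker\Pi$, and $\Delta+\lambda_2$ is an isomorphism onto this space. The implicit function theorem gives solutions $w_\sigma\to0$ as $\sigma\to0$. Thus $U+w_\sigma$ is a nonconstant steady state for
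\[
F(z)=\lambda_2z+\sigma\big(G(z)-B(w_\sigma)z\big).
\]
For small $\sigma>0$, we have $M_1[J_F]\le\lambda_2-\sigma(2-2\cos\tau-\|B(w_\sigma)\|)<\lambda_2$.
\end{proof}

\section{Convergence to uniform solutions on general domains}\label{pdes}

We consider \eqref{pde} under the following assumptions.
\begin{itemize}
\item $V\subseteq\R^n$ is convex. The map $F\colon V\times[0,\infty)\to\R^n$ is continuous, and its Jacobian $J_F$ with respect to the state is continuous and bounded.
\item $D=\diag(d_1,\dots,d_n)$ with $d_i\ge0$, and $Q$ is a positive diagonal matrix.
\item A solution is a map $u\colon\bar\Omega\times[0,t_*)\to V$, with $t_*\le\infty$, that satisfies \eqref{pde} and is continuous together with $\partial_tu$ and its spatial derivatives up to order two. As in \cite{AS}, we only estimate solutions that are given.
\end{itemize}
We write $\|\nabla u\|_{p,Q}^p=\cW(Qu)$. The result that we generalize is the following.

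\begin{theorem}[Aminzare and Sontag \cite{AS}]\label{ASthm}
Let $\Omega=(0,L)$ and $c=\sup M_{1,Q}[J_F-\frac{\pi^2}{L^2}D]$. If a solution $u$ is $C^3$ in space, then
\[
\|\sin(\pi x/L)\,u_x(\cdot,t)\|_{1,Q}\le e^{ct}\|\sin(\pi x/L)\,u_x(\cdot,0)\|_{1,Q}.
\]
\end{theorem}

\begin{definition}
The \emph{uniformity threshold} of $\Omega$ is
\begin{equation}\label{kappa}
\kappa_p(\Omega)=\frac1p\,\inf_{\gamma>0}\left(\sup_{\cN}\;\inf_f\;\frac{\cE_\cN(f)}{\int_0^\infty e^{-\gamma s}\,\cE_\cN(P_sf)\,ds}-\gamma\right),
\end{equation}
where $\cN$ runs over network energies and $f$ over nonconstant functions in $W^{1,p}(\Omega)$.
\end{definition}

If $\cE_\cN(P_sf)\le e^{-p\kappa s}\cE_\cN(f)$ for all $f$ and $s$, then the quotient is at least $\gamma+p\kappa$. So $\kappa_p$ is the best decay rate that these energies can certify for the heat equation, in an averaged sense.

\begin{theorem}\label{main}
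Let $\Omega\subset\R^m$ be a smooth bounded domain and $1\le p<\infty$. Then $0<\kappa_p(\Omega)\le\lambda_2$, and the following hold.
\begin{enumerate}
\item Suppose that $V$ is a box, and let $c=\sup_{z,t}M_{p,Q}[J_F(z,t)-\kappa_p(\Omega)D]$. For each $\e>0$ there is $C$ such that every solution of \eqref{pde} satisfies
\begin{equation}\label{estimate}
\|\nabla u(\cdot,t)\|_{p,Q}\le Ce^{(c+\e)t}\|\nabla u(\cdot,0)\|_{p,Q},\qquad 0\le t<t_* .
\end{equation}
\item For every $\kappa>\kappa_p(\Omega)$ there are $n$ and a smooth $F\colon\R^n\to\R^n$, with bounded Jacobian and $\sup_zM_p[J_F(z)-\kappa I]<0$, such that \eqref{pde} with $D=I$ has a smooth nonconstant steady state.
\end{enumerate}
\end{theorem}

When $c<0$, \eqref{estimate} and Poincar\'e's inequality show that global solutions approach their spatial means exponentially in $L^p$. Since $M_{p,Q}[J_F-\kappa D]$ is nonincreasing in $\kappa$, the admissible constants in \eqref{test} are exactly those with $\kappa\le\kappa_p(\Omega)$.

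\begin{remark}
On an interval, $\kappa_p=\pi^2/L^2$ by Proposition~\ref{ball} below. There Theorem~\ref{ASthm} keeps two advantages over \eqref{estimate}: it has no factor $Ce^{\e t}$, and $V$ may be any convex set. Theorem~\ref{convex} removes the restriction on $V$ for all convex domains, and Theorem~\ref{planar} removes both in the plane. The state spaces of both examples in \cite{AS} are boxes. We do not treat $p=\infty$, and we do not bound $n$ in part~2.
\end{remark}

To prove Theorem~\ref{main} we need three lemmas. The first replaces the reaction term by a contraction. The point of the choice of the rates $\beta_i$ is that all diffusing species are then governed by the same average of the heat semigroup.

\begin{lemma}\label{duhamel}
Let $V$ be convex and $\e>0$, and suppose that $M_p[J_F-\kappa D]\le c+\e/2$ everywhere. Put $\beta=\gamma+p\kappa$, and let $\beta_i=\beta d_i$ if $d_i>0$ and $\beta_i=\beta$ if $d_i=0$. If $\gamma$ is large enough, there are $C^1$ maps $T^t\colon e^{-(c+\e)t}V\to\R^n$ with
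\begin{equation}\label{contr}
\sum_i\beta_i|T^t_i(z)-T^t_i(z')|^p\le\sum_i(\beta_i-\e/4)|z_i-z_i'|^p
\end{equation}
that have the following properties. Given a solution $u$, put $y(t)=e^{-(c+\e)t}u(\cdot,t)$ and $g(t)=T^t(y(t))$. Let $\Phi$ be the $p$th power of a continuous seminorm on $W^{1,p}(\Omega)$ or on $C(\bar\Omega)$. Put $\Phi_i=\beta\widehat\Phi$ if $d_i>0$, and $\Phi_i=\Phi$ if $d_i=0$. Then for $\tau<t_*$,
\begin{align}
\beta_i\int_0^\tau\Phi(y_i)\,dt&\le\Phi_i(y_i(0))+\beta_i\int_0^\tau\Phi_i(g_i)\,dt,\label{integrated}\\
\cW(y(\tau))&\le C\Big(\cW(y(0))+\int_0^\tau\cW(y)\,dt\Big),\label{pointwise}
\end{align}
where $C$ is independent of $u$ and $\tau$.
\end{lemma}

\begin{proof}
We have $\partial_ty=D(\Delta+\kappa)y+G(y,t)$, where
\[
G(z,t)=e^{-(c+\e)t}F(e^{(c+\e)t}z,t)-\kappa Dz-(c+\e)z .
\]
The Jacobian of $G$ is bounded, and $M_p[J_G]\le-\e/2$. Put $T_i^t(z)=z_i+G_i(z,t)/\beta_i$. For \eqref{contr} it is enough to show that, for every average $A$ of Jacobians of $G$ and every $\zeta$ with $|\zeta|_p=1$,
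\[
\sum_i\beta_i\big(|\zeta_i+(A\zeta)_i/\beta_i|^p-|\zeta_i|^p\big)\le-\e/4 .
\]
If $p=1$ and $\beta_j\ge|a_{jj}|$ for all $j$, the left side is at most $M_1[A]$, by the column formula. If $p>1$, then as $\gamma\to\infty$ it converges, uniformly in $A$ and $\zeta$, to $p\sum_i|\zeta_i|^{p-2}\zeta_i(A\zeta)_i$. This is at most $-p\e/2$ by \eqref{norming}. So \eqref{contr} holds for large $\gamma$.

Now $\partial_ty_i=d_i(\Delta+\kappa)y_i-\beta_iy_i+\beta_ig_i$. With $S_s=e^{\kappa s}P_s$, Duhamel's formula reads
\[
y_i(t)=e^{-\beta_it}S_{d_it}y_i(0)+\int_0^t\beta_ie^{-\beta_is}S_{d_is}g_i(t-s)\,ds .
\]
The weights add up to $1$, so Jensen's inequality gives
\begin{equation}\label{jensen}
\Phi(y_i(t))\le e^{-\beta_it}\Phi(S_{d_it}y_i(0))+\int_0^t\beta_ie^{-\beta_is}\Phi(S_{d_is}g_i(t-s))\,ds .
\end{equation}
A change of variable shows that $\int_0^\infty\beta_ie^{-\beta_is}\Phi(S_{d_is}f)\,ds=\Phi_i(f)$. Multiplying \eqref{jensen} by $\beta_i$ and integrating over $[0,\tau]$ therefore gives \eqref{integrated}. For \eqref{pointwise}, take $\Phi=\cW$ in \eqref{jensen}. Use \eqref{heat}, the inequality $p\kappa d_i\le\beta_i$, and the bound $\sum\beta_i\cW(g_i)\le\sum\beta_i\cW(y_i)$ from Lemma~\ref{mono}.
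\end{proof}

The second lemma realizes the average $\widehat\cN$ by a finite chain of species. This is the linear chain trick from the theory of distributed delays \cite{Mac}.

\begin{lemma}\label{chain}
Fix $\gamma>0$. For $h>0$ let $N=\lceil h^{-2}\rceil$, $R=(I+h(\gamma/p-\Delta))^{-1}$ with Neumann conditions, and $Kf=(h^{1/p}R^jf)_{j=1}^N$. Then $K$ is compact on $L^p$, and
\[
\|Kf\|_p\le\|f\|_*,\qquad \cN(Kf)\le\widehat\cN(f).
\]
For fixed $f\in L^p$, we have $\cN(Kf)\to\widehat\cN(f)$ as $h\to0$, uniformly over normalized $\cN$.
\end{lemma}

\begin{proof}
We have $R^jf=\int_0^\infty e_j(s)e^{-\gamma s/p}P_sf\,ds$, where $e_j(s)=s^{j-1}e^{-s/h}/(h^j(j-1)!)$ is a probability density. Compactness follows from that of $P_s$. The two inequalities follow from Jensen's inequality and the identity $h\sum_{j\ge1}e_j=1$.

Next, $\cN(Kf)=\int_0^{Nh}\cN(R^{\lceil s/h\rceil}f)\,ds$. Since $e_j$ has mean $jh$ and variance $jh^2$, we have $R^{\lceil s/h\rceil}f\to e^{-\gamma s/p}P_sf$ for each $s$. For small $h$ the norm of $R^{\lceil s/h\rceil}f$ is at most $e^{-\gamma s/(2p)}\|f\|_p$. By dominated convergence, $\mathbf 1_{s\le Nh}R^{\lceil s/h\rceil}f$ tends to $e^{-\gamma s/p}P_sf$ in $L^p((0,\infty);L^p(\Omega))$. The last claim follows, because $\cN^{1/p}$ is a seminorm bounded by $\|\cdot\|_p$.
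\end{proof}

A \emph{$\kappa$-pattern} is a nonconstant $u\in C^\infty(\bar\Omega;\R^n)$ with $\Delta u+F(u)=0$ and $\partial_\bn u=0$, for some $n$ and some smooth $F\colon\R^n\to\R^n$ with bounded Jacobian and $M_p[J_F]\le\kappa$. The third lemma is proved in the Appendix.

\begin{lemma}\label{small}
There is $\kappa>0$, depending only on $\Omega$, for which no $\kappa$-pattern exists.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
An eigenfunction $f$ for $\lambda_2$ makes the quotient in \eqref{kappa} equal to $\gamma+p\lambda_2$. Hence $\kappa_p\le\lambda_2$. The proof of part~2 below uses no lower bound on $\kappa_p$, so part~2 and Lemma~\ref{small} give $\kappa_p>0$.

\medskip\noindent\textbf{Part 1.}
Replacing $u$ by $Qu$, we may assume $Q=I$. Choose $\kappa<\kappa_p$ with $(\kappa_p-\kappa)\max_id_i\le\e/2$, and then $\gamma$ as in Lemma~\ref{duhamel}. By \eqref{kappa} there is an energy $\cE=\cE_\cN$ with $\beta\widehat\cE\le\cE$. Summing \eqref{integrated} over $i$, and using \eqref{contr} and Lemma~\ref{mono}, we get
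\[
\sum_i\beta_i\int_0^\tau\cE(y_i)\,dt\le\cE(y(0))+\sum_i(\beta_i-\e/4)\int_0^\tau\cE(y_i)\,dt .
\]
Therefore $\int_0^\tau\cW(y)\,dt\le(4/\e)\cE(y(0))\le C\cW(y(0))$, where the last step is Poincar\'e's inequality. Now \eqref{pointwise} gives \eqref{estimate}.

\medskip\noindent\textbf{Part 2.}
Fix $\kappa_0\in(\kappa_p,\kappa)$, and fix $\gamma>0$ for which the supremum in \eqref{kappa} is less than $\beta_0=\gamma+p\kappa_0$. Then $\beta_0>0$. Put $\beta=\gamma+p\kappa$ and $\Lambda=\beta^{1/p}$. Call a finite, compactly supported Borel measure $\mu$ on $L^p(\Omega)$ \emph{self-sustaining} if, for some $\beta'\in(0,\beta)$,
\begin{equation}\label{sustain}
\int\cN\,d\mu\le\beta'\int\widehat\cN\,d\mu\qquad\text{for every network energy }\cN .
\end{equation}
Sums and positive multiples of such measures are self-sustaining. One may think of $\mu$ as an approximate pattern with infinitely many species. We first find such a measure, and then turn it into an exact pattern with finitely many species.

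\smallskip\noindent\textbf{Claim 1.} \emph{Some self-sustaining measure has a nonconstant function in its support.}

Use the second bound in \eqref{heat} for small times and the first for the remaining times. This gives $C_0$ with
\[
\beta_0\widehat\cW(f)\le\tfrac12\cW(f)+C_0\|f\|_p^p .
\]
Let $\cK$ be the closure in $L^p$ of $\{f\in W^{1,p}:\int f=0,\ \cW(f)=1\}$. It is compact by Rellich's theorem. The functions
\[
\cN-\beta_0\widehat\cN+a\big(\tfrac12-C_0\|\cdot\|_p^p\big),\qquad a>0,\quad \cN\text{ a network energy},
\]
form a convex cone in $C(\cK)$. If one of them were strictly positive on $\cK$, then $\cE=\cE_{\cN/a}$ would satisfy $\cE(f)>\beta_0\widehat\cE(f)$ for all nonconstant $f\in W^{1,p}$. This contradicts the choice of $\gamma$.

The cone is thus disjoint from the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mu$ on $\cK$ under which every member of the cone has nonpositive integral. Letting $a\to0$ gives \eqref{sustain} with $\beta'=\beta_0$. Taking $\cN=0$ gives $\int\|f\|_p^p\,d\mu>0$. Since functions in $\cK$ have mean zero, Claim~1 follows.

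\smallskip
Let $\cS_0$ be the set of $f\in L^p$ for which some self-sustaining $\mu$ satisfies $\cN(f)\le\int\widehat\cN\,d\mu$ for all $\cN$. Let $\cS$ be its closure.

\smallskip\noindent\textbf{Claim 2.} \emph{$\cS$ is a linear space that contains the support of every self-sustaining measure. It is closed under composition with Lipschitz maps $\R^k\to\R$, and $K\cS\subseteq\cS^N$ for every $h$. Moreover, for $f\in\cS_0$ there is a self-sustaining $\mu$ such that $\mu+\delta_f$ is self-sustaining.}

By Lemma~\ref{mono}, $\cS_0$ is closed under Lipschitz compositions, including linear ones. By continuity, so is $\cS$. Let $\mu$ be self-sustaining, and let $B$ be a small ball centered in its support. By Jensen's inequality, the barycenter $f_B$ of $\mu|_B$ satisfies $\cN(f_B)\le\beta\mu(B)^{-1}\int\widehat\cN\,d\mu$. So $f_B\in\cS_0$, and the support lies in $\cS$.

If $\mu$ witnesses that $f\in\cS_0$, then for $a>0$,
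\[
\int\cN\,d(a\mu+\delta_f)\le(\beta'+1/a)\int\widehat\cN\,d(a\mu+\delta_f).
\]
Thus $a\mu+\delta_f$ is self-sustaining for large $a$. As $\cN(Kf)\le\widehat\cN(f)$, this measure witnesses that all components of $Kf$ are in $\cS_0$. Continuity of $K$ completes the proof of Claim~2.

\smallskip\noindent\textbf{Claim 3.} \emph{There are $b_1,\dots,b_r\in\cS_0$, with $b_1$ nonconstant, and continuous functions $\ell_j\colon\cS\to[0,\infty)$, such that for all $e\in\cS$,}
\begin{equation}\label{net}
\sum_j\ell_j(e)=\|e\|_p,\qquad\Big\|e-\sum_j\ell_j(e)b_j\Big\|_*\le\frac{\|e\|_p}{6\Lambda}.
\end{equation}

For each $\sigma>0$ we have $\|f\|_*^p\le\sigma\|f\|_p^p+\gamma^{-1}\|P_\sigma f\|_p^p$, and $P_\sigma$ is compact. So the $L^p$ unit sphere of $\cS$ is totally bounded for $\|\cdot\|_*$. Cover it by finitely many open $\|\cdot\|_*$-balls of radius $1/(6\Lambda)$ with centers $b_j\in\cS_0$. By Claims~1 and~2 we can include a nonconstant center $b_1$. Take a continuous partition of unity on the sphere subordinate to this cover, and extend it by positive homogeneity. This proves Claim~3.

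\smallskip\noindent\textbf{An approximate pattern.}
By Claim~2 there is a self-sustaining $\mu$ such that $\mu+\sum_j\delta_{b_j}$ is self-sustaining. Write its constant $\beta'$ as $L^p$, so that $L<\Lambda$. Fix $\eta>0$ so small that
\begin{equation}\label{eta}
(1+3\eta)L<\Lambda,\qquad18\gamma^{-1/p}\Lambda\eta\le1,\qquad3\eta<\inf_{a\in\R}\|b_1-a\|_p .
\end{equation}
Partition the support of $\mu$ into finitely many Borel sets $B_l$ of small diameter. Choose $f_l\in B_l$, and form the vector
\[
g=\big(b_1,\dots,b_r,\;\mu(B_1)^{1/p}f_1,\;\mu(B_2)^{1/p}f_2,\dots\big)\in\cS^k .
\]
For normalized $\cN$, the functionals $\cN$ and $\widehat\cN$ are uniformly equicontinuous on bounded sets. So a fine enough partition gives $\cN(g)\le L^p\widehat\cN(g)+\eta^p/2$ for all normalized $\cN$. By Lemma~\ref{chain} we can then fix $h$ so that $\cN(g)\le L^p\cN(Kg)+\eta^p$ for all of them. Here $K$ acts on each component. Lemma~\ref{dual} now provides a bounded smooth $L$-Lipschitz map $T\colon\R^{kN}\to\R^k$ with
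\[
\|T(Kg)-g\|_p\le2\eta .
\]

\noindent\textbf{Removing the error.}
Let $\mathcal B=\{v\in\cS^{kN}:\|v-Kg\|_p\le\eta/\Lambda\}$. For $v\in\mathcal B$ put $e=T(v)-g$. Then $e\in\cS^k$ and $\|e\|_p\le3\eta$. Define a $k\times k$ matrix $A_v$ by $(A_v)_{ij}=\ell_j(e_i)$ for $j\le r$, and $(A_v)_{ij}=0$ otherwise. Since $|(A_vz)_i|\le\|e_i\|_p|z|_p$, we have $\|A_v\|\le3\eta$. Put
\[
\Gamma(v)=K(I-A_v)T(v).
\]
Then $\Gamma(v)\in\cS^{kN}$, and $\Gamma(v)-Kg=K(e-A_vg)-KA_ve$. The $i$th component of $e-A_vg$ is $e_i-\sum_j\ell_j(e_i)b_j$. By Lemma~\ref{chain}, \eqref{net} and \eqref{eta},
\[
\|\Gamma(v)-Kg\|_p\le\frac{3\eta}{6\Lambda}+9\gamma^{-1/p}\eta^2\le\frac\eta\Lambda .
\]
So $\Gamma$ maps the closed convex set $\mathcal B$ into itself. It is continuous, and its range is precompact because $K$ is compact. By Schauder's theorem it has a fixed point $v$.

Put $\widetilde T=(I-A_v)T$. This map is bounded and smooth, its Lipschitz constant is at most $\widetilde L=(1+3\eta)L<\Lambda$, and $v=K\widetilde T(v)$. The function $v$ is not constant, since $\|T_1(v)-b_1\|_p\le3\eta$.

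\smallskip\noindent\textbf{The reaction term.}
Write $z\in\R^{kN}$ as $(z^1,\dots,z^N)$ with $z^j\in\R^k$, and define
\[
\Sigma(z)=\big(h^{1/p}\widetilde T(z),z^1,\dots,z^{N-1}\big),\qquad
F(z)=\frac{\Sigma(z)-z}{h}-\frac\gamma p\,z .
\]
The identity $v=K\widetilde T(v)$ says that $v=R\Sigma(v)$. Since $\widetilde T$ is bounded, $v$ is bounded. Elliptic regularity then shows that $v$ is a smooth solution of $\Delta v+F(v)=0$ with $\partial_\bn v=0$. Finally, $\|J_\Sigma\|\le(1+h\widetilde L^p)^{1/p}\le1+h\widetilde L^p/p$, and so
\[
M_p[J_F]\le\frac{\|J_\Sigma\|-1}{h}-\frac\gamma p\le\frac{\widetilde L^p-\gamma}{p}<\frac{\beta-\gamma}p=\kappa .\qedhere
\]
\end{proof}

\subsection{Some special domains}

By part~2 of Theorem~\ref{main}, we have $\kappa_p(\Omega)\ge\kappa$ whenever no $\kappa$-pattern exists. Table~\ref{tab} summarizes the consequences. Its first row is a restatement of Arcak's theorem \cite{Arcak}, which excludes $\kappa$-patterns when $p=2$ and $\kappa<\lambda_2$. For the last row, use Proposition~\ref{ring}, part~1 of Theorem~\ref{main}, and the Riesz--Thorin bound $M_p\le\frac1pM_1+(1-\frac1p)M_\infty$.

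\begin{table}[ht]
\centering
\caption{The threshold for some smooth bounded domains.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
domain & norm & threshold\\
\hline
arbitrary & $p=2$ & $\kappa_2=\lambda_2$\\
interval, ball, spherical shell & $1\le p<\infty$ & $\kappa_p=\lambda_2$\\
convex, of diameter $\ell$ & $1\le p<\infty$ & $\kappa_p\ge\pi^2/\ell^2$\\
planar & $p=1$ & $\kappa_1\ge\iota(\Omega)$, see \eqref{iota}\\
$\Omega_\e$, small $\e>0$ & $p=1$, or $p$ close to $1$ & $\kappa_p<\lambda_2$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Balls and shells}

We use a form of Kato's inequality. Let $\nu_\e$ be the convolution of $|\cdot|_p$ with an even mollifier supported in $\{|z|_p\le\e\}$. It is smooth, convex and even. Suppose that $\Delta w+A(x)w=0$, with $A$ bounded and $M_p[A(x)]\le\kappa$. Averaging \eqref{norming} gives $\nabla\nu_\e(w)\cdot Aw\le\kappa\nu_\e(w)+C\e$. By convexity, $\Delta\nu_\e(w)\ge\nabla\nu_\e(w)\cdot\Delta w$. Hence
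\begin{equation}\label{kato}
\Delta\nu_\e(w)+\kappa\nu_\e(w)\ge-C\e .
\end{equation}

\begin{proposition}\label{ball}
If $\Omega$ is an interval, a ball, or a spherical shell, then $\kappa_p(\Omega)=\lambda_2$ for all $1\le p<\infty$.
\end{proposition}

\begin{proof}
Center $\Omega$ at the origin and let $\kappa<\lambda_2$. Suppose that a smooth $w$ solves $\Delta w+Aw=0$ as above, and is odd under reflection in a hyperplane through the origin. Suppose also that either $\partial_\bn w=0$ or $w=0$ on $\partial\Omega$. We claim that $w=0$.

In both cases $\partial_\bn\nu_\e(w)=0$, because $\nabla\nu_\e(0)=0$. Multiply \eqref{kato} by $\nu_\e(w)$, integrate, and let $\e\to0$. This gives $\int|\nabla|w|_p|^2\le\kappa\int|w|_p^2$. The function equal to $|w|_p$ on one side of the hyperplane and to $-|w|_p$ on the other is Lipschitz and has mean zero. So $\lambda_2\int|w|_p^2\le\kappa\int|w|_p^2$, which proves the claim.

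Now let $u$ be a $\kappa$-pattern. The claim applies to $u-u\circ\sigma$ for every such reflection $\sigma$, so $u$ is radial. Then $\partial u/\partial x_i$ is odd in $x_i$, vanishes on $\partial\Omega$, and solves $\Delta w+J_F(u)w=0$. It is therefore zero for every $i$, a contradiction.
\end{proof}

\begin{remark}\label{goodwin}
For the Goodwin system of Section~\ref{motiv}, in which only one species diffuses, every bounded nonnegative global solution becomes uniform if $d>2.2/\kappa_1(\Omega)$. It suffices that $d\ge0.65$ in the unit disc, where $\lambda_2\approx3.39$, and that $d\ge0.51$ in the unit ball of $\R^3$, where $\lambda_2\approx4.33$.
\end{remark}

\subsubsection*{Convex domains}

The constant in the next result is that of Payne and Weinberger \cite{PW}. The case $m=p=1$ is the uniformity criterion of Theorem~\ref{ASthm}.

\begin{theorem}\label{convex}
Let $\Omega$ be convex with diameter $\ell$, let $V$ be any convex set, and let $1\le p<\infty$. Put $c=\sup M_{p,Q}[J_F-\frac{\pi^2}{\ell^2}D]$. For each $\e>0$ there is $C$ such that every solution satisfies
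\[
\|\nabla u(\cdot,t)\|_{p,Q}\le Ce^{(c+\e)t}\|\nabla u(\cdot,0)\|_\infty .
\]
In particular, $\kappa_p(\Omega)\ge\pi^2/\ell^2$.
\end{theorem}

For $0<\kappa<\pi^2/\ell^2$ put $\varphi(r)=\sin(\sqrt\kappa\,r/2)$. For a Lipschitz function $f$ with values in a Banach space, let $[f]=\sup_{x\ne x'}\|f(x)-f(x')\|/\varphi(|x-x'|)$. The following estimate is due to Andrews and Clutterbuck \cite{AC09,AC13}; we recall its proof in the Appendix.

\begin{lemma}\label{modulus}
If $\Omega$ is convex with diameter $\ell$, then $[P_sf]\le e^{-\kappa s}[f]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{convex}]
Assume $Q=I$. Choose $\kappa\in(0,\pi^2/\ell^2)$ so close to $\pi^2/\ell^2$ that Lemma~\ref{duhamel} applies, and fix $\tau$. For a pair $x\ne x'$ put
\[
\Phi(f)=\frac{|f(x)-f(x')|^p}{\varphi(|x-x'|)^p},\qquad
Y_i=\beta_i\int_0^\tau\Phi(y_i)\,dt,\qquad Z_i=\beta_i\int_0^\tau\Phi(g_i)\,dt .
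\]
Let $\mathcal I=\{i:d_i>0\}$, $a=[y(0)]^p$, and $Z_*=\sup_{x\ne x'}\sum_{\mathcal I}Z_i<\infty$. Apply Lemma~\ref{modulus} to $y(0)$, and to the function $x\mapsto(\beta_i^{1/p}g_i(x,\cdot))_{i\in\mathcal I}$ with values in $L^p(0,\tau)^{\mathcal I}$. Since $\beta=\gamma+p\kappa$, \eqref{integrated} yields
\[
\sum_{\mathcal I}Y_i\le a+Z_*,\qquad\sum_{\mathcal I^c}(Y_i-Z_i)\le a .
\]
By \eqref{contr}, $\sum_iZ_i\le(1-\vartheta)\sum_iY_i$, where $\vartheta=\e/(4\max_i\beta_i)\in(0,1)$. Combining the three inequalities,
\[
\sum_{\mathcal I}Z_i+\vartheta\sum_{\mathcal I^c}Y_i\le(1-\vartheta)(a+Z_*)+a .
\]
Taking the supremum over pairs gives $Z_*\le2a/\vartheta$. It follows that $\sum_iY_i\le Ca$ for every pair, with $C$ independent of $\tau$. Let $x'\to x$ along each direction, average over directions, and integrate in $x$. We obtain $\int_0^\tau\cW(y)\,dt\le Ca\le C\|\nabla u(\cdot,0)\|_\infty^p$, and \eqref{pointwise} gives the estimate. The estimate excludes $\kappa$-patterns for all $\kappa<\pi^2/\ell^2$, which proves the last assertion.
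\end{proof}

\subsubsection*{Planar domains}

For $\Omega\subset\R^2$, not necessarily convex or simply connected, let
\begin{equation}\label{iota}
\iota(\Omega)=\inf_{0<|S|<|\Omega|}\frac{2\Per_\Omega(S)^2}{|S|\,|\Omega\setminus S|},\qquad
\cP(f)=\iint_{\Omega\times\Omega}|f(x)-f(x')|\,dx\,dx' .
\end{equation}
Here $\Per_\Omega(S)$ is the perimeter of $S\subset\Omega$ inside $\Omega$. The relative isoperimetric inequality gives $\iota(\Omega)>0$. The functional $\cP(f)$ bounds $|\Omega|$ times the $L^1$ distance from $f$ to its mean. The next estimate, like Theorem~\ref{ASthm}, has no overshoot.

\begin{theorem}\label{planar}
Let $m=2$, let $V$ be any convex set, and put $c=\sup M_{1,Q}[J_F-\iota(\Omega)D]$. Every solution satisfies
\[
\cP(Qu(\cdot,t))\le e^{ct}\,\cP(Qu(\cdot,0)).
\]
In particular, $\kappa_1(\Omega)\ge\iota(\Omega)$.
\end{theorem}

\begin{proof}
Assume $Q=I$ and put $w=u(x,t)-u(x',t)$. For almost every $t$,
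\[
\frac{d}{dt}\cP(u)=\sum_i\iint\sgn(w_i)\,\partial_tw_i .
\]
The vector $(\sgn w_i)_i$ is norming for $w$. By \eqref{norming}, the reaction term contributes at most $c\,\cP(u)+\iota\sum_id_i\cP(u_i)$. It remains to show that, for $f\in C^2(\bar\Omega)$ with $\partial_\bn f=0$,
\begin{equation}\label{iso}
\iint\sgn(f(x)-f(x'))\,(\Delta f(x)-\Delta f(x'))\,dx\,dx'\le-\iota\,\cP(f).
\end{equation}
We use level sets, as in Talenti's symmetrization method \cite{Talenti}. Put $\Theta(s)=-\int\sgn(f-s)\Delta f$. Approximating $\sgn$ by smooth increasing functions and integrating by parts shows that $\Theta\ge0$. Integration by parts and the coarea formula give $\Theta(s)=2\int_{\{f=s\}}|\nabla f|$ for almost every $s$. The left side of \eqref{iso} equals $-2\int\Theta(f(x'))\,dx'$. With $S_s=\{f>s\}$, the coarea formula and the Cauchy--Schwarz inequality give
\begin{align*}
2\int\Theta(f(x'))\,dx'&\ge4\int_\R\Big(\int_{\{f=s\}}|\nabla f|\Big)\Big(\int_{\{f=s\}}|\nabla f|^{-1}\Big)ds\\
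&\ge4\int_\R\Per_\Omega(S_s)^2\,ds\ge2\iota\int_\R|S_s|\,|\Omega\setminus S_s|\,ds=\iota\,\cP(f).
\end{align*}
This proves \eqref{iso} and the estimate, which in turn excludes $\kappa$-patterns for $\kappa<\iota$.
\end{proof}

\section{The corresponding problem for ODE's}\label{odes}

Let $\mathcal G$ be a finite connected undirected graph with at least two nodes and with Laplacian $\mathcal L$. Consider the compartmental system
\begin{equation}\label{ode}
\dot u(x,t)=F(u(x,t),t)-D\sum_{x'}\mathcal L_{xx'}u(x',t),\qquad x\text{ a node of }\mathcal G .
\end{equation}
Define $\kappa_p(\mathcal G)$ by \eqref{kappa}, using counting measure on the nodes, $P_s=e^{-s\mathcal L}$, and $\cW(f)=\|\nabla f\|_p^p=\sum_{\{x,x'\}\text{ an edge}}|f(x)-f(x')|^p$.

\begin{theorem}
For $1\le p<\infty$, parts 1 and 2 of Theorem~\ref{main} hold for \eqref{ode}, with $\kappa_p(\mathcal G)$ in place of $\kappa_p(\Omega)$.
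\end{theorem}

\begin{proof}
The number $\kappa_p(\mathcal G)$ is finite. It is at most the second eigenvalue of $\mathcal L$, as before, and it is bounded below because $\cW(P_sf)\le e^{Cs}\cW(f)$ for some $C$. The second case of Lemma~\ref{mono} holds edge by edge. The bounds \eqref{heat}, Poincar\'e's inequality, and all statements about compactness and regularity are immediate in finite dimensions. The proofs of Lemmas~\ref{dual}, \ref{duhamel} and~\ref{chain}, and of the two parts, use nothing else about the domain.
\end{proof}

\section{Appendix}

\subsection*{Proof of Lemma~\ref{dual}}

Choose a simple function $v'$ so close to $v$ that $L\|v-v'\|_p\le\eta/4$ and $\cN(g)\le L^p\cN(v')+(5\eta/4)^p$ for all normalized $\cN$. Let $H\subset\R^n$ be a finite set containing the values of $v'$, and put $\rho_a=\mathbf 1_{\{v'=a\}}$ for $a\in H$. Consider the convex program
\[
\text{minimize }\sum_{a}\int\rho_a|g-z_a|_p^p\quad\text{over }z_a\in\R^k,\quad\text{subject to }|z_a-z_b|_p^p\le L^p|a-b|_p^p\ \ (a\ne b).
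\]
The minimum is attained, and $z=0$ is strictly feasible. So there are multipliers $w_{ab}\ge0$ for which the minimum equals the unconstrained infimum of the Lagrangian. That infimum separates over the $k$ coordinates. It equals
\[
\cN(g)-L^p\sum_{a,b}w_{ab}|a-b|_p^p,
\]
where $\cN$ is the normalized energy with data $\rho_a,w_{ab}$. Using $a$ itself as the value at node $a$ shows that $\cN(v')\le\sum w_{ab}|a-b|_p^p$. Hence the minimum is at most $(5\eta/4)^p$.

Let $H$ increase to a countable dense set. The minimizers stay bounded at a value taken by $v'$ on a set of positive measure, and so, by the constraints, at each fixed node. A diagonal argument and extension by continuity give an $L$-Lipschitz map $T_0\colon\R^n\to\R^k$ with $\|T_0(v')-g\|_p\le5\eta/4$. Thus $\|T_0(v)-g\|_p\le3\eta/2$. Truncate the coordinates of $T_0$ at a high level, and mollify. Neither operation increases the Lipschitz constant, and the added error can be made less than $\eta/2$.\qed

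\subsection*{Proof of Lemma~\ref{moments}}

Let $\cJ_l$ be the Bessel functions, and let $j\in(1,2)$ be the first zero of $\cJ_1'$. On the unit disc, $\lambda_2=\lambda_3=j^2<\lambda_4$. The domains $\Omega_\e$ are invariant under rotation by $2\pi/3$. Among complex functions with $\Psi(r,\theta+2\pi/3)=e^{2\pi i/3}\Psi(r,\theta)$, the eigenvalue $j^2$ of the disc is simple, with eigenfunction $\Psi_0=\cJ_1(jr)e^{i\theta}$. After pulling back by diffeomorphisms that commute with the rotation, this simple eigenpair continues smoothly in $\e$; see \cite{Henry}. Call the eigenfunction $\Psi$. By symmetry,
\begin{equation}\label{sym}
\int_{\Omega_\e}\Psi^a\bar\Psi^b=0\quad\text{unless $3$ divides $a-b$.}
\end{equation}
In particular, $\operatorname{Re}\Psi$ and $\operatorname{Im}\Psi$ are orthogonal and have equal norms. By continuity of eigenvalues, they span the eigenspace of $\lambda_2(\Omega_\e)$. We take their normalizations as $\psi,\psi'$, so that $\psi_\alpha$ is a fixed positive multiple of $\operatorname{Re}(e^{-i\alpha}\Psi)$.

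Put $h(\theta)=\cos3\theta+\sin6\theta$ and $\dot\Psi=\partial_\e\Psi|_{\e=0}$. Then $(\Delta+j^2)\dot\Psi$ is a multiple of $\Psi_0$. Differentiating the Neumann condition gives, at $r=1$,
\[
\partial_r\dot\Psi=-h\,\partial_r^2\Psi_0+h'\,\partial_\theta\Psi_0=\big((j^2-1)h+ih'\big)\Psi_0 .
\]
Let $h_k$ be the coefficient of $e^{-ik\theta}$ in $h$, so that $h_3=1/2$ and $h_6=i/2$. For $k=3,6$, the coefficient of $e^{-i(k-1)\theta}$ in $\dot\Psi$ is therefore $h_kc_k\cJ_{k-1}(jr)$, where
\[
c_k=\frac{(j^2-1+k)\cJ_1(j)}{j\cJ_{k-1}'(j)} .
\]
The moments $A_k=\int_{\Omega_\e}\Psi^k$ vanish at $\e=0$, and
\[
\frac{dA_k}{d\e}\Big|_{\e=0}=2\pi h_k\Big(\cJ_1(j)^k+kc_k\int_0^1\cJ_1(jr)^{k-1}\cJ_{k-1}(jr)\,r\,dr\Big).
\]
The expression in parentheses is positive. Indeed, $\cJ_1>0$ on $(0,j]$; both $\cJ_l$ and $\cJ_l'$ are positive on $(0,l]$; and $j<2\le k-1$. Thus $A_3=a\e+O(\e^2)$ and $A_6=ib\e+O(\e^2)$ with $a,b>0$. For small $\e>0$, it follows that $A_6\bar A_3^2$ is not real.

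By \eqref{sym}, up to positive factors and additive constants, $\int\psi_\alpha^3$ equals $\operatorname{Re}(e^{-3i\alpha}A_3)$ and $\int\psi_\alpha^6$ equals $\operatorname{Re}(e^{-6i\alpha}A_6)$. Differentiate in $\alpha$, using $\partial_\alpha\psi_\alpha=\psi_{\alpha+\pi/2}$. The two integrals in the lemma are then positive multiples of $\operatorname{Im}(e^{-3i\alpha}A_3)$ and $\operatorname{Im}(e^{-6i\alpha}A_6)$. If both vanished, $A_6\bar A_3^2$ would be real.\qed

\subsection*{Proof of Lemma~\ref{small}}

Let $u$ be a $\kappa$-pattern with $0<\kappa\le1$. Let $\rho(x,x')$ be $|u(x)-u(x')|_p$ divided by its maximum. We bound $\iint(1-\rho)$ from both sides.

Apply \eqref{kato} to $w=u(x)-u(x')$ on $\Omega\times\Omega$. The function $\nu_\e(w)$ satisfies the Neumann condition in each variable. Applying $P_t\otimes P_t$, integrating in $t$, and letting $\e\to0$, we get $(P_1\otimes P_1)\rho\ge e^{-\kappa}\rho$. Evaluating at a point where $\rho=1$ gives
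\[
(\min k_1)^2\iint(1-\rho)\le1-e^{-\kappa}\le\kappa .
\]

Next fix a ball $B(x_0,2r)\subset\Omega$, and let $x\ne x'$ lie in $B(x_0,r)$. Use Cartesian coordinates $X$ centered at their midpoint, in which $x=(|x-x'|/2,0,\dots,0)$. Let $\sigma$ be the reflection in $\{X_1=0\}$. On the half ball $\{|X|<r,\ X_1>0\}$, the function $\rho(X,\sigma X)$ is at most $1$ and vanishes on the flat face. By \eqref{kato}, its distributional Laplacian is at least $-1$. The function
\[
\frac{|X|^2}{r^2}+\Big(\frac12+\frac m{r^2}\Big)X_1(r-X_1)
\]
has Laplacian $-1$ and dominates it on the boundary, hence everywhere. So $\rho(x,x')\le C|x-x'|$ on $B(x_0,r)^2$, with $C=C(r,m)$. This bounds $\iint(1-\rho)$, and therefore $\kappa$, below by a positive constant that depends only on $\Omega$.\qed

\subsection*{Proof of Lemma~\ref{modulus}}

Composing with linear functionals, we may assume that $f$ is scalar and $[f]\le1$. For $\eta>0$ put
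\[
Z(x,x',s)=P_sf(x)-P_sf(x')-e^{-\kappa s}\varphi(|x-x'|)-\eta(1+s).
\]
This is negative for $s=0$ and for $x=x'$. Suppose that it first vanishes at $(x,x',s)$, and let $e_1=(x-x')/|x-x'|$.

If $x\in\partial\Omega$, then $0\le\partial_{\bn(x)}Z=-e^{-\kappa s}\varphi'\,e_1\cdot\bn(x)$. Since $\varphi'>0$ on $[0,\ell]$ and $\Omega$ is convex, $e_1\cdot\bn(x)=0$. Hence $x'$ is also on the boundary, with the same normal. The same holds with $x$ and $x'$ exchanged.

In all cases the spatial gradient of $Z$ vanishes. Its Hessian is nonpositive in the directions $(e_1,-e_1)$ and $(e_i,e_i)$, $i\ge2$, where $e_1,\dots,e_m$ is an orthonormal basis. In the boundary case this is because each of these directions is, up to sign, a limit of inward directions. Summing gives
\[
\Delta P_sf(x)-\Delta P_sf(x')\le4e^{-\kappa s}\varphi''=-\kappa e^{-\kappa s}\varphi .
\]
Thus $\partial_sZ\le-\eta$, whereas $\partial_sZ\ge0$ at a first zero. So $Z<0$ everywhere, and we let $\eta\to0$.\qed

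\end{document}
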